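# THE LIMIT OF UNIFORM, JEFFREYS AND REFERENCE PRIORS FOR MIXTURES OF NORMAL DENSITIES

Claude

*Autonomous unpublished manuscript*

We determine what a typical mixture of normal densities looks like. The model consists of the location mixtures with known scale and an arbitrary mixing distribution on $[-a,a]$. "Typical" refers to any of three standard noninformative priors: the uniform distribution on an optimal Hellinger $\varepsilon$-net or $\varepsilon$-packing, the Jeffreys prior for $k$ components, and the prior that maximizes the information in $n$ observations. As $\varepsilon\to0$, $k\to\infty$ or $n\to\infty$, all of them converge to a point mass at the same mixing distribution. This is the arcsine law of $[-a,a]$ conditioned on its interquartile range $[-a/\sqrt2,a/\sqrt2]$, so both ends of the permitted interval are left empty. The analysis also gives three-term expansions of the Hellinger entropy, the bracketing entropy and the minimax redundancy, with remainders of the order contributed by one real parameter.

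*AMS subject classifications.* Primary 62G07, 62F15; secondary 41A46, 60B20.

*Key words and phrases.* Arcsine law, entropy, Jeffreys prior, mixture of normals, moment space, reference prior, sieve.

**1. Introduction.** Ghosal and van der Vaart (2001) showed that normal mixtures with mixing distribution on a fixed interval $[-a,a]$ have Hellinger bracketing entropy at most of order $(\log\frac1\varepsilon)^2$. At the end of their Section 4 they turned this bound into a prior, by spreading mass evenly over a smallest finite approximation of the model. Priors of this kind were proposed as noninformative by Ghosal, Ghosh and Ramamoorthi (1997), following Dembski (1990). In smooth parametric models, uniform distributions on optimal packings converge to the Jeffreys prior. That prior also asymptotically maximizes the information criterion of Bernardo (1979); see Clarke and Barron (1994). For normal mixtures, much work has gone into counting the points of a net. It does not seem to have been asked where those points lie.

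We show that nearly all of them lie near one density. Let $F_*$ be the distribution with density

$$
(1.1)\qquad \frac{2}{\pi\sqrt{a^2-z^2}},\qquad |z|\le \frac a{\sqrt2}.
$$

In any smallest $\varepsilon$-net, and in any largest $\varepsilon$-separated set, the proportion of mixing distributions outside a given neighborhood of $F_*$ tends to zero. The Jeffreys priors on $k$-component mixtures and the information-maximizing, or reference, priors concentrate at $F_*$ as well. Thus the three constructions continue to agree in this infinite-dimensional model, but their common limit is degenerate.

The empty ends of the interval are visible in the entropy. With unit scale, we prove that the Hellinger entropy equals

$$
(1.2)\qquad \frac\kappa2\log\frac1\varepsilon+\frac{\kappa^2}8-\gamma a\kappa^{3/2}+O\Big(\log\frac1\varepsilon\Big),
\qquad\text{where}\quad \kappa\log\frac{4\kappa}{ea^2}=2\log\frac1\varepsilon .
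$$

The constant $\gamma\approx0.404$ comes from transporting the semicircle law onto the half of the arcsine law that $F_*$ omits. The same expansion holds for brackets and, after rescaling, for an unknown scale in a compact interval. There is a parallel expansion for the minimax redundancy.

The sharpest earlier results known to us determine such quantities up to constant factors. Jia, Polyanskiy and Wu (2023) showed that the global and local Hellinger entropies characterize the sequential and ordinary minimax rates, respectively. Chen and Wu (2026) obtained the optimal order of the local entropy. Grazian and Robert (2018) studied Jeffreys priors for a fixed number of components. Abbott and Machta (2023) demonstrated, in other models and largely numerically, that Jeffreys priors can become highly concentrated when there are many weakly identified parameters.

The closest limit theorem is that of Chang, Kemperman and Studden (1993). They showed that a point drawn from Lebesgue measure on a high-dimensional moment space is near the moment sequence of the arcsine law. Gamboa and Lozada-Chang (2004) obtained the large deviations. Their limit is the full arcsine law, so the truncation in (1.1) is an effect of the statistical metric.

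The reason for it can be described informally. A typical $k$-point distribution has its atoms near the Chebyshev nodes, and Lebesgue measure on the moments rewards each log-weight with coefficient two. The Fisher volume contributes about $2k$ further factors $p(x)^{-1/2}$, at points $x$ of order $\sqrt k$. At such points only the outermost atoms of appreciable weight matter. These factors therefore cancel half of the total reward, working from the ends of the interval inwards.

Section 2 fixes the notation. Jeffreys priors are treated in Section 3, entropies in Section 4, nets in Section 5 and reference priors in Section 6. Section 7 covers brackets and an unknown scale. For the uniform prior on brackets we prove that the ends of the interval are vacated, but we do not identify its limit. Two lemmas on classical polynomials are in the Appendix.

**2. Notation and preliminaries.** Fix $a>0$ and put $b=a/\sqrt2$. Until Section 7 the scale is one, which loses no generality when it is known. Let $\mathfrak M$ be the set of probability measures on $[-a,a]$. It is compact under the Wasserstein distance $W(F,G)=\sup\int g\,d(F-G)$, the supremum being over 1-Lipschitz $g$. The open $\delta$-neighborhood of $B\subset\mathfrak M$ for $W$ is written $B^\delta$.

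Let $\mu$ be the arcsine law, with density $\pi^{-1}(a^2-z^2)^{-1/2}$. Then $F_*$ is the restriction of $2\mu$ to $[-b,b]$. Let $\tau$ be the semicircle law, with density $(2\pi)^{-1}(4-u^2)^{1/2}$ on $[-2,2]$.

For a finite signed measure $\nu$ on $[-a,a]$, put $p_\nu(x)=\int\phi(x-z)\,d\nu(z)$, where $\phi$ is the standard normal density. The Hellinger distance $d(F,G)=\|\sqrt{p_F}-\sqrt{p_G}\|_2$ is a continuous metric on $\mathfrak M$, so it induces the same topology as $W$. An $\varepsilon$-net for $B$ is a subset of $\mathfrak M$ whose closed $d$-balls of radius $\varepsilon$ cover $B$. A set is $\varepsilon$-separated if its points are at mutual distance at least $\varepsilon$. We write $N(\varepsilon,B)$ for the smallest size of an $\varepsilon$-net and $D(\varepsilon,B)$ for the largest size of an $\varepsilon$-separated subset.

For $F\in\mathfrak M$, let $L_F(x)=p_F(x)/\phi(x)=\int e^{xz-z^2/2}dF(z)$. The function $\log L_F$ is $a$-Lipschitz, and

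$$
(2.1)\qquad e^{-a|x|-a^2/2}\le L_F(x)\le e^{a|x|}.
$$

The conditional law of the location given an observation $x$ is $dF^x(z)=e^{xz-z^2/2}dF(z)/L_F(x)$. We use the norms

$$
\|f\|_F^2=\int \frac{f^2}{p_F},\qquad \|f\|_*^2=\int\frac{f^2(x)\,e^{(a+1)|x|}}{\phi(x)}\,dx .
$$

By (2.1), $\|f\|_F\lesssim\|f\|_*$. Here and below, the constants $c,C$ and those implied by $\lesssim$ and $O(\cdot)$ depend only on quantities that have been fixed.

Let $T_j$ be the Chebyshev polynomials. Expand $\phi(x-z)=\sum_{j\ge0}e_j(x)T_j(z/a)$ and put $\theta_j(\nu)=\int T_j(z/a)\,d\nu(z)$, so that $p_\nu=\sum_j\theta_j(\nu)e_j$. For $j\ge1$ we have $e_j=p_\nu$ with $d\nu=2T_j(z/a)\,d\mu$, and hence $\int e_j=0$. Lemma A.1 shows that the width of the model in the direction $e_j$ is, up to a factor $e^{O(\sqrt j)}$,

$$
s_j=(a/2)^j/\sqrt{j!}.
$$

For $\varepsilon<1$, let $\kappa=\kappa(\varepsilon)$ be the positive solution of the equation in (1.2). Then $\kappa\sim2\log\frac1\varepsilon/\log\log\frac1\varepsilon$. Define

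$$
H_a(\varepsilon)=\frac\kappa2\log\frac1\varepsilon+\frac{\kappa^2}8-\gamma a\kappa^{3/2},
\qquad
\gamma=\frac4\pi\int_0^{\pi/2}\sin t\,\cos^2t\,\sin\frac{\pi+2t+\sin2t}4\,dt .
$$

If $\varepsilon'/\varepsilon$ lies between two fixed powers of $\log\frac1\varepsilon$, then

$$
(2.2)\qquad \kappa(\varepsilon')=\kappa(\varepsilon)+O(1),\qquad H_a(\varepsilon')=H_a(\varepsilon)+O\big(\log\tfrac1\varepsilon\big).
$$

Throughout, $m=2k$. Let $\mathfrak M_k$ consist of the measures $\sum_{i=1}^kw_i\delta_{z_i}\in\mathfrak M$ with $-a<z_1<\dots<z_k<a$ and all $w_i>0$. We use two facts about moment spaces [Karlin and Shapley (1953)]. First, $\theta=(\theta_1,\dots,\theta_{m-1})$ maps $\mathfrak M_k$ bijectively onto the interior of the convex body $\theta(\mathfrak M)$. Second, Lebesgue measure in the ordinary moments of orders $1,\dots,m-1$ corresponds to

$$
(2.3)\qquad d\lambda=\Delta(z)^4\prod_{i=1}^kw_i\;dz\,dw,\qquad \Delta(z)=\prod_{i<j}(z_j-z_i),
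$$

where $dw=dw_1\cdots dw_{k-1}$. Note that $dw/\prod_{i\le k}w_i$ is Lebesgue measure in the coordinates $\log(w_i/w_k)$. The zeros of $T_k(\cdot/a)$ are denoted by $\zeta_1<\dots<\zeta_k$.

**3. Jeffreys priors.** The Jeffreys prior $J_k$ on $\mathfrak M_k$ has density proportional to the square root of the determinant of the Fisher information for the $2k-1$ free parameters. It is proper, as (3.6) will show.

**THEOREM 3.1.** *For every neighborhood $U$ of $F_*$ there is $c>0$ such that $J_k(U^c)\le e^{-ck}$ for all large $k$.*

We prove this simultaneously for a second volume, which is needed in Section 4. Given nodes $y=(y_1,\dots,y_m)\in[-a,a]^m$, let $\psi_j(x)$ be the divided difference of $z\mapsto\phi(x-z)$ at $y_1,\dots,y_{j+1}$. Put

$$
\Gamma_y(h)=\det\Big(\int\psi_i\psi_j\,\frac{e^{-h}}\phi\Big)_{0\le i,j<m},
\qquad
\Gamma'_y(F)=\det\Big(\int\frac{\psi_i\psi_j}{p_F}\Big)_{1\le i,j<m}.
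$$

The ratio $\Gamma_y(\log L_F)/\Gamma'_y(F)$ is the squared $\|\cdot\|_F$-distance from $\psi_0$ to the span of the other $\psi_j$. We have $\int\psi_0=1$ and $\int\psi_j=0$ for $j\ge1$. The Cauchy–Schwarz inequality and (2.1) therefore give

$$
(3.1)\qquad 1\le \Gamma_y(\log L_F)/\Gamma'_y(F)\le\|\psi_0\|_F^2\lesssim1 .
$$

Let $\nu$ be a linear combination of evaluations at the nodes and of first derivatives at double nodes. Newton's interpolation formula gives $p_\nu=\sum_j\nu(\omega_j)\psi_j$, where $\omega_j(z)=\prod_{i\le j}(z-y_i)$ is monic of degree $j$. Hence, on the functionals with $\nu(1)=0$, the quadratic form $\|p_\nu\|_F^2$ has determinant $\Gamma'_y(F)$ when written in the moments of $\nu$.

Define a measure on $\mathfrak M$, carried by $\mathfrak M_k$, by

$$
dV_k(F)=\Gamma_y'(F)^{1/2}d\lambda(F),
$$

with one of the following choices of nodes:

(J) the atoms of $F$, each taken twice;

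(C) the $m$ zeros of $T_m(\cdot/a)$.

Under (J) the functionals with $\nu(1)=0$ form the tangent space of $\mathfrak M_k$, so $V_k$ is a multiple of $J_k$. In neither case do the nodes depend on the weights. We shall show, for both choices and large $k$, that

$$
(3.2)\qquad V_k(U^c)\le e^{-ck}V_k(\mathfrak M).
$$

The first step is to estimate the determinant.

**LEMMA 3.1.** *Uniformly in $y$, in $\ell\ge0$ and in $\ell$-Lipschitz functions $h$,*

$$
(3.3)\qquad \log\Gamma_y(h)=-\sum_{j<m}\log j!-m\int h(\sqrt m\,u)\,d\tau(u)+O\big(m(1+\ell^2)\big).
$$

PROOF. By continuity we may take distinct nodes. Andréief's identity gives

$$
(3.4)\qquad \Gamma_y(h)=\frac1{m!}\int\det\Big(\frac{\psi_j(x_i)}{\phi(x_i)}\Big)^2\prod_{i=1}^m\phi(x_i)e^{-h(x_i)}\,dx .
$$

The inner determinant equals $\det(e^{x_iy_j-y_j^2/2})/\Delta(y)$. Let $A$ be the conjugate of $\operatorname{diag}(y)$ by a Haar unitary matrix. By the Harish-Chandra–Itzykson–Zuber formula [Itzykson and Zuber (1980)], this determinant is

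$$
\frac{\Delta(x)M(X)}{\prod_{j<m}j!},\qquad M(X)=\mathrm E_A\exp\big(\operatorname{tr}XA-\tfrac12\operatorname{tr}A^2\big),
$$

for any Hermitian matrix $X$ with eigenvalues $x_i$.

Now let $X$ have density proportional to $\exp(-\frac12\operatorname{tr}X^2)$. Its eigenvalues have density $\Delta(x)^2\prod\phi(x_i)/(m!\prod_{j<m}j!)$. Let $A'$ be a copy of $A$, with $X,A,A'$ independent. A Gaussian change of mean yields

$$
(3.5)\qquad \Gamma_y(h)\prod_{j<m}j!=\mathrm E\big[M(X)^2e^{-\operatorname{tr}h(X)}\big]=\mathrm E\exp\big(\operatorname{tr}AA'-\operatorname{tr}h(X+A+A')\big).
$$

Here $|\operatorname{tr}AA'|\le ma^2$. By the Hoffman–Wielandt inequality, $\operatorname{tr}h$ is $\ell\sqrt m$-Lipschitz for the Frobenius norm. Removing $A+A'$ therefore changes the exponent by at most $2a\ell m$. Jensen's inequality and Gaussian concentration give

$$
0\le\log\mathrm Ee^{-\operatorname{tr}h(X)}+\mathrm E\operatorname{tr}h(X)\le m\ell^2/2 .
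$$

Finally, the mean spectral distribution of $X/\sqrt m$ is within $O(1/m)$ of $\tau$ in Kolmogorov distance [Götze and Tikhomirov (2005)]. Both laws have second moment one, so their Wasserstein distance is $\lesssim\int\min(m^{-1},u^{-2})\,du\lesssim m^{-1/2}$. Thus $\mathrm E\operatorname{tr}h(X)=m\int h(\sqrt m\,u)\,d\tau(u)+O(m\ell)$. $\square$

In particular, uniformly on $\mathfrak M_k$,

$$
(3.6)\qquad \frac{dV_k}{d\lambda}(F)=e^{-k\Lambda(F)+O(k)}\prod_{j<m}(j!)^{-1/2},\qquad \Lambda(F)=\int\log L_F(\sqrt m\,u)\,d\tau(u),
$$

and $|\Lambda(F)|\lesssim\sqrt k$ by (2.1).

Take $h=\log L_F$ and normalize the integrand of (3.4) to a probability density. Let $\xi_F$ be its one-dimensional marginal. By Jensen's inequality, for Lipschitz $g$,

$$
(3.7)\qquad \log\Gamma_y(\log L_F+g)\ge\log\Gamma_y(\log L_F)-m\int g\,d\xi_F .
$$

Apply this to $\pm g$, with $g$ 1-Lipschitz, and use Lemma 3.1. It follows that $|\int g\,d\xi_F-\int g(\sqrt m\,u)\,d\tau(u)|\lesssim1$. So the law of $x/\sqrt m$ under $\xi_F$ tends to $\tau$, uniformly in $F$. Consequently, for every fixed $R$ and uniformly in $F$,

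$$
(3.8)\qquad \xi_F(R,\infty)\to\tfrac12,\qquad \xi_F(-\infty,-R)\to\tfrac12 .
$$

Put $\rho_F=\int F^x\,d\xi_F(x)$ and $\mu_F=k^{-1}\sum_i\delta_{z_i}$. The next lemma shows that $F+\rho_F$ is typically near $2\mu_F$. Its proof is a change of variables, in the manner of the loop equations of random matrix theory [Johansson (1998)], applied here to the weights.

**LEMMA 3.2.** *For every continuous $g$ with $|g|\le1$ and every $t>0$,*

$$
V_k\Big(F:\int g\,d(2\mu_F-F-\rho_F)\ge2t\Big)\lesssim e^{-kt^2}V_k(\mathfrak M).
$$

PROOF. Define $d\tilde F=e^{tg}dF/Z$, where $Z=\int e^{tg}dF$. The map $F\mapsto\tilde F$ is a bijection of $\mathfrak M_k$ that fixes the atoms, and hence the nodes. It translates the coordinates $\log(w_i/w_k)$. By (2.3), its Jacobian with respect to $\lambda$ is

$$
\prod_i(\tilde w_i/w_i)^2=Z^{-2k}\exp\Big(2kt\int g\,d\mu_F\Big).
$$

Also $L_{\tilde F}(x)=L_F(x)Z^{-1}\int e^{tg}dF^x$. By (3.1) and (3.7), the logarithm of the Jacobian with respect to $V_k$ is at least

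$$
k\Big[2t\int g\,d\mu_F-\log\int e^{tg}dF-\int\log\Big(\int e^{tg}dF^x\Big)d\xi_F(x)\Big]-C .
$$

Hoeffding's lemma bounds this below by $k[t\int g\,d(2\mu_F-F-\rho_F)-t^2]-C$, which is at least $kt^2-C$ on the set in question. The image of that set has measure at most $V_k(\mathfrak M)$. $\square$

PROOF OF (3.2) AND THEOREM 3.1. Fix $\delta>0$. We have $W(\mu_F,\mu)\le k^{-1/2}|z-\zeta|+O(1/k)$. By Lemma A.2, the event $W(\mu_F,\mu)>\delta/2$ has probability at most $e^{-ck^2}$ under normalized $\lambda$. The density (3.6) varies by a factor $e^{O(k^{3/2})}$, so the same bound, with a smaller $c$, holds under normalized $V_k$.

The 1-Lipschitz functions on $[-a,a]$ vanishing at zero form a compact set in the supremum norm. Applying Lemma 3.2 to multiples of finitely many of them, we obtain

$$
V_k\big(F:W(\tfrac12(F+\rho_F),\mu)>\delta\big)\le e^{-ck}V_k(\mathfrak M).
$$

It remains to show that, for small $\delta$ and large $k$, every $F\in\mathfrak M_k$ outside this event belongs to $U$. Suppose not. Then, along a sequence $k\to\infty$, there are $F_k\in\mathfrak M_k\setminus U$ with $F_k+\rho_{F_k}\to2\mu$. Split $\rho_{F_k}=\rho_k^-+\rho_k^+$ according to the sign of $x$ in its definition. Passing to a subsequence, assume that $F_k\to F$ and $\rho_k^\pm\to\rho^\pm$. By (3.8), each of $\rho^\pm$ has mass $\frac12$, and

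$$
(3.9)\qquad \rho^-+F+\rho^+=2\mu .
$$

Let $[b_-,b_+]$ be the convex hull of the support of $F$. If $u<v<b_+$, then $\liminf F_k(v,a]>0$, and for $x>0$,

$$
F_k^x[-a,u]\le e^{a^2/2}e^{-x(v-u)}/F_k(v,a].
$$

With (3.8), this gives $\rho_k^+[-a,u]\to0$. Thus $\rho^+$ is carried by $[b_+,a]$, and similarly $\rho^-$ is carried by $[-a,b_-]$.

Since $\mu$ has no atoms, the three measures in (3.9) are the restrictions of $2\mu$ to $[-a,b_-]$, $[b_-,b_+]$ and $[b_+,a]$. Their masses force $b_\pm$ to be the quartiles $\pm b$ of $\mu$. So $F=F_*$, a contradiction. $\square$

**4. Entropy estimates.** This section establishes the expansion (1.2).

**THEOREM 4.1.** *As $\varepsilon\to0$, both $\log N(\varepsilon,\mathfrak M)$ and $\log D(\varepsilon,\mathfrak M)$ equal $H_a(\varepsilon)+O(\log\frac1\varepsilon)$.*

We first compute the total volume and then convert volumes into numbers of points. For $0<\delta<a-b$, let $\mathcal O_\delta=\{F:F(|z|\ge b+\delta)\ge\delta\}$.

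**LEMMA 4.1.** *For either choice of nodes,*

$$
(4.1)\qquad \log V_k(\mathfrak M)=\sum_{j<m}\log s_j-\gamma am^{3/2}+O(m\log m).
$$

*Moreover, $V_k(\mathcal O_\delta)\le e^{-cm^{3/2}}V_k(\mathfrak M)$ for some $c=c(\delta)>0$ and all large $k$.*

PROOF. By (3.6) and Lemma A.2, (4.1) is equivalent to

$$
(4.2)\qquad \int e^{-k\Lambda}d\lambda=\Delta(\zeta)^4\exp\big(-\gamma am^{3/2}+O(k\log k)\big).
$$

Let $S$ be the odd increasing map that carries $\tau$ to the restriction of $2\mu$ to $\{|z|>b\}$. Equating distribution functions gives

$$
S(2\sin t)=a\sin\frac{\pi+2t+\sin2t}4,\qquad 0<t\le\frac\pi2 .
$$

Hence $k\sqrt m\int uS(u)\,d\tau(u)=\gamma am^{3/2}$.

*Upper bound.* Divide $[-a,a]$ into $k$ consecutive intervals of $\mu$-measure $1/k$. The $i$th contains $\zeta_i$ and has length $O(1/k)$. Let $i(u)$ be the index of the interval containing $S(u)$. Each index is taken with $\tau$-probability at most $2/k$. Keeping one term of the mixture gives

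$$
(4.3)\qquad \log L_F(\sqrt m\,u)\ge\log w_{i(u)}+\sqrt m\,u\,z_{i(u)}-a^2/2 .
$$

Integrate this, using $\log w_i\le0$ and $4\sqrt m\sum|z_i-\zeta_i|\le6k|z-\zeta|$. The result is

$$
k\Lambda(F)\ge2\sum_i\log w_i+\gamma am^{3/2}-6k|z-\zeta|-O(k).
$$

Average this inequality with $k\Lambda(F)\ge-O(k^{3/2})$, giving the latter weight $1/k$. This replaces the coefficient $2$ by $2-2/k$ at a cost absorbed in $O(k)$. Since $\int\prod w_i^{2/k-1}dw\le k^k$, and Lemma A.2 absorbs the factor $e^{6k|z-\zeta|}$, the upper bound in (4.2) follows.

Suppose now that $F[b+\delta,a]\ge\delta/2$. For those $u>0$ with $S(u)\le b+\delta/2$, replace (4.3) by

$$
\log L_F(\sqrt m\,u)\ge\sqrt m\,u\,(S(u)+\delta/2)-O(1).
$$

This raises the lower bound on $k\Lambda$ by $cm^{3/2}$. The left end is symmetric. So the assertion about $\mathcal O_\delta$ will follow once (4.2) is proved.

*Lower bound.* Let $\Psi$ be the even convex function on $[-a,a]$ that vanishes on $[-b,b]$ and satisfies $\Psi'(S(u))=u$. It is 2-Lipschitz, and $uz-\Psi(z)\le uS(u)-\Psi(S(u))$ for all $z$. Restrict the integral to the set where, for all $i$,

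$$
|z_i-\zeta_i|\le k^{-4},\qquad\big|\log(w_i/w_k)+\sqrt m\,(\Psi(\zeta_i)-\Psi(\zeta_k))\big|\le1 .
$$

About half of the $\Psi(\zeta_i)$ vanish, so on this set $w_i=k^{-1}\exp(-\sqrt m\,\Psi(z_i)+O(1))$. It follows that

$$
k\Lambda(F)\le\gamma am^{3/2}-2k\sqrt m\int\Psi\,d\mu+O(k),
\qquad
\sum_i2\log w_i=-2k\sqrt m\int\Psi\,d\mu+O(k\log k).
$$

The terms in $\Psi$ cancel in $e^{-k\Lambda}\prod w_i^2$. On the set we also have $\Delta(z)\gtrsim\Delta(\zeta)$ by Lemma A.2, and its measure under $dz\,dw/\prod w_i$ is $e^{O(k\log k)}$. This proves (4.2). $\square$

The bound (3.2) is only exponential in $k$. To transfer it to nets, we must compare numbers of points with volumes to within a factor $e^{o(k)}$. Given $\varepsilon$, put $r=\sqrt\kappa/(\log\kappa)^{3/4}$ and choose integers

$$
m=2k=\kappa-r+O(1),\qquad m'=\kappa+r+O(1).
$$

Stirling's formula gives $\log s_j=-\frac j2\log\frac{4j}{ea^2}+O(\log j)$. Therefore

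$$
(4.4)\qquad \log\frac{s_m}\varepsilon\sim\log\frac\varepsilon{s_{m'}}\sim\frac r2\log\kappa,\qquad \frac{r\log\kappa}{\sqrt m}\to\infty,\qquad r^2\log\kappa=o(m).
$$

By (2.2), the same $m$ and $m'$ serve for all radii that differ from $\varepsilon$ by a bounded power of $\log\frac1\varepsilon$. By (A.1) and (4.4),

$$
(4.5)\qquad \sum_{j>m'}\|e_j\|_*=o(\varepsilon).
$$

From now on $V$ denotes $V_k$ with the nodes (C). Let $v(t)$ be the volume of a Euclidean ball of radius $t$ in $\mathbb R^{m-1}$. Let $\beta_m$ be the supremum, over periodic 1-separated subsets of $\mathbb R^{m-1}$, of the number of points per unit volume. Its value is not needed.

**LEMMA 4.2.** *Fix $\delta>0$. As $\varepsilon\to0$, uniformly in $B\subset\mathfrak M$,*

$$
(4.6)\qquad N(\varepsilon,B)\le e^{o(m)}\frac{V(B^\delta)}{v(2\varepsilon)},\qquad D(\varepsilon,B)\le e^{o(m)}\frac{\beta_mV(B^\delta)}{(2\varepsilon)^{m-1}} .
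$$

*For $B=\mathfrak M$ the reverse inequalities also hold. Moreover, there is a probability measure $\Pi^0_\varepsilon$ on $\mathfrak M$ that gives mass at most $e^{o(m)}v(2\varepsilon)/V(\mathfrak M)$ to every Borel set of $d$-diameter at most $2\varepsilon$.*

PROOF. All estimates below are uniform in the measures involved.

*Step 1: the directions beyond $m$.* For $u\in\mathbb R^{m-1}$, let $\nu_u$ be the signed measure on the nodes with total mass zero and $\theta(\nu_u)=u$. Then $|u|_F=\|p_{\nu_u}\|_F$ is a Euclidean norm. Write $\operatorname{vol}_F$ for its volume measure. By the definition of $V$, its density at $F$ in the coordinates $\theta$ is that of $\operatorname{vol}_F$.

At the nodes, every $T_j(\cdot/a)$ coincides with zero or with some $\pm T_i(\cdot/a)$, $i<m$. So $|\theta_j(\nu_u)|\le|u|_\infty$ for all $j$, and

$$
p_F=e_0+p_{\nu_{\theta(F)}}+R_F,\qquad R_F=\sum_{j\ge m}c_j(F)e_j,\qquad|c_j(F)|\le2 .
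$$

Round $c_m,\dots,c_{m'}$ to a grid of mesh $\varepsilon/(m\max_{m\le j\le m'}\|e_j\|_*)$. By (A.1) and (4.4), this partitions $\mathfrak M$ into $\exp O(r^2\log\kappa)=e^{o(m)}$ Borel sets, which we call *classes*. By (4.5), $\|R_G-R_{G'}\|_*=o(\varepsilon)$ within a class.

*Step 2: the metric is locally Euclidean.* Put $\eta=(\varepsilon/s_m)^{1/2}$. By (4.4), $\eta e^{C\sqrt m}\to0$ for every $C$. Call $F$ and $G$ *close* if $|\theta(F)-\theta(G)|_\infty\le6m\eta$. In that case (A.3) and (2.1) give

$$
|p_G(x)/p_F(x)-1|\lesssim(m\eta+2^{-m})e^{3a|x|},
$$

which tends to zero uniformly on $|x|\le A\sqrt m$ for every fixed $A$.

If $\sup_j|\theta_j(\nu)|\le2$, then (A.1), (A.4) and (4.5) give $\|p_\nu\|_*\le e^{C\sqrt m}\|p_\nu\|_F+\varepsilon$. Fix $A>2C$. Let $q\gtrsim\phi e^{-a|x|}$ be a function with $q/p_F\to1$ uniformly on $|x|\le A\sqrt m$. Splitting the integral at $|x|=A\sqrt m$, we find

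$$
(4.7)\qquad\Big|\int\frac{p_\nu^2}q-\|p_\nu\|_F^2\Big|\le o(1)\|p_\nu\|_F^2+O(e^{-A\sqrt m})\|p_\nu\|_*^2=o\big(\|p_\nu\|_F^2+\varepsilon^2\big).
$$

Take $\nu=G-G'$ and $q=\frac14(\sqrt{p_G}+\sqrt{p_{G'}})^2$, with $G$ and $G'$ close to $F$. Then

$$
(4.8)\qquad 2d(G,G')=(1+o(1))\|p_G-p_{G'}\|_F+o(\varepsilon).
$$

If $G$ and $G'$ also belong to the same class, then

$$
(4.9)\qquad 2d(G,G')=(1+o(1))|\theta(G)-\theta(G')|_F+o(\varepsilon).
$$

By (A.4), $|u|_F\ge e^{-C\sqrt m}s_m|u|_\infty$, which exceeds $\varepsilon$ when $|u|_\infty=1$. So (4.7), with $\nu=\nu_u$ and $q=p_G$, gives $|\cdot|_G=(1+o(1))|\cdot|_F$. Thus

$$
(4.10)\qquad\operatorname{vol}_G=e^{o(m)}\operatorname{vol}_F\qquad\text{when $F$ and $G$ are close.}
$$

Finally, $s_m\eta=\varepsilon/\eta$. Hence (A.4) shows that, for small $\varepsilon$ and arbitrary $F,G,G'$,

$$
(4.11)\qquad |u|_\infty\ge\frac\eta m\ \Rightarrow\ |u|_F>10\varepsilon,\qquad\quad|\theta(G)-\theta(G')|_\infty\ge\frac\eta m\ \Rightarrow\ d(G,G')>10\varepsilon .
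$$

*Step 3: upper bounds.* Tile $\mathbb R^{m-1}$ by closed cubes of side $\eta$. For each cube $K$ meeting $\theta(B)$, choose $F_K\in B$ with $\theta(F_K)\in K$, and use the norm and volume associated with $F_K$. By (4.11), the concentric cube $K'$ of side $(1+2/m)\eta$ contains the $10\varepsilon$-neighborhood of $K$. Also $\operatorname{vol}K'\le e^2\operatorname{vol}K$.

Consider the members of one class that $\theta$ maps into $K$. By (4.9), an $\varepsilon$-separated set of them is mapped to a $(2-o(1))\varepsilon$-separated subset of $K$. This subset can be repeated periodically, using a tiling by translates of $K'$. Its size is therefore at most $e^{o(m)}\beta_m\operatorname{vol}K/(2\varepsilon)^{m-1}$.

For coverings we use the bound of Rogers and Zong (1997): a convex body $K\subset\mathbb R^{j}$ can be covered by $O(j\log j)\operatorname{vol}(K-L)/\operatorname{vol}L$ translates of a convex body $L$. For any prescribed $\alpha\to0$, it shows that $e^{o(m)}\operatorname{vol}K/v(2\varepsilon)$ balls of radius $(2-\alpha)\varepsilon$ cover our cube.

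Let $u$ be the center of one such ball and $G_0$ a member of the class. If $G$ is in the class and $\theta(G)$ is in the ball, then $p_G$ is within $(2-\alpha)\varepsilon+o(\varepsilon)$ of $p_{G_0}+p_{\nu_{u-\theta(G_0)}}$ in $\|\cdot\|_{F_K}$. Project the latter function onto the compact convex set $\{p_G:G\in\mathfrak M,\ \theta(G)\in K\}$. This does not increase its distance to any point of that set. If $\alpha\to0$ slowly enough, (4.8) shows that these projections form an $\varepsilon$-net for the members under consideration.

There are $e^{o(m)}$ classes, so (4.6) will follow from

$$
(4.12)\qquad\sum_K\operatorname{vol}_{F_K}K\le e^{o(m)}V(B^\delta).
$$

The body $\theta(\mathfrak M)$ contains the $\ell_1$-ball of radius $\frac12$, as the measures $(1+2\sum u_jT_j(z/a))\,d\mu$ show. Put $t=4m\eta$. For $u\in K$ we can write $(1-t)u=(1-t)\theta(F_K)+tu'$ with $|u'|_1\le\frac14$. So $(1-t)K$ lies in the interior of $\theta(\mathfrak M)$.

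The corresponding members of $\mathfrak M_k$ are close to $F_K$. By compactness of $\mathfrak M$, close measures are within $W$-distance $o(1)$, so these members belong to $B^\delta$. The cubes $(1-t)K$ have disjoint interiors, and $(1-t)^{m-1}\to1$. Now (4.10) gives (4.12).

*Step 4: lower bounds.* Some class meets $\mathfrak M_k$ in a set $E$ with $V(E)\ge e^{-o(m)}V(\mathfrak M)$. Let $\Pi_\varepsilon^0$ be $V$ conditioned on $E$. Consider a subset of $E$ of $d$-diameter at most $2\varepsilon$, and let $F$ be one of its points. By (4.11) all its points are close to $F$. By (4.9) its image has $|\cdot|_F$-diameter at most $(4+o(1))\varepsilon$. The isodiametric inequality and (4.10) bound its $V$-measure by $e^{o(m)}v(2\varepsilon)$. This proves the assertion about $\Pi^0_\varepsilon$, and with it the lower bound on $N(\varepsilon,\mathfrak M)$.

For packings, shrink every cube of the tiling about its center by the factor $1-1/m$. Averaging over translations of the tiling, we may assume that the shrunken cubes carry a fraction at least $(1-1/m)^{m-1}\ge1/e$ of $V(E)$.

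For each shrunken cube $K$ meeting $\theta(E)$, choose $F\in E$ with $\theta(F)\in K$. Take a periodic set that is $(2+\alpha)\varepsilon$-separated for $|\cdot|_F$ and has at least half the optimal density. By averaging, one of its translates has at least

$$
\tfrac12\beta_m\big((2+\alpha)\varepsilon\big)^{1-m}\operatorname{vol}_F(K\cap\theta(E))
$$

points in $K\cap\theta(E)$. If $\alpha\to0$ slowly enough, the corresponding members of $E$ are $\varepsilon$-separated by (4.9). Those from different cubes are $\varepsilon$-separated by (4.11). Summing over the cubes and using (4.10) gives the lower bound on $D(\varepsilon,\mathfrak M)$. $\square$

PROOF OF THEOREM 4.1. Note that $m\log m\asymp\log\frac1\varepsilon$. The two lemmas give

$$
\log N(\varepsilon,\mathfrak M)=\sum_{j<m}\log\frac{s_j}\varepsilon-\gamma am^{3/2}+O\Big(\log\frac1\varepsilon\Big).
$$

Replacing $m$ by $\kappa$ changes the right side by $O(r^2\log\kappa+r\sqrt\kappa)=o(\kappa)$. By Stirling's formula,

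$$
\sum_{j<\kappa}\log s_j=-\int_0^\kappa\frac x2\log\frac{4x}{ea^2}\,dx+O(\kappa\log\kappa)=-\frac\kappa2\log\frac1\varepsilon+\frac{\kappa^2}8+O\Big(\log\frac1\varepsilon\Big).
$$

This proves the claim for $N$. The claim for $D$ follows from $N(\varepsilon,\mathfrak M)\le D(\varepsilon,\mathfrak M)\le N(\varepsilon/3,\mathfrak M)$ and (2.2). $\square$

**5. Uniform priors on nets.** We can now answer the question raised in the introduction. Optimal nets and packings need not be unique, and the answer holds for every choice.

**THEOREM 5.1.** *Let $\Pi_\varepsilon$ be the uniform distribution on an $\varepsilon$-net for $\mathfrak M$ of smallest cardinality, or on an $\varepsilon$-separated set of largest cardinality. For every neighborhood $U$ of $F_*$ there is $c>0$ such that, for all small $\varepsilon$,*

$$
\Pi_\varepsilon(U^c)\le\exp\Big(-c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).
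$$

PROOF. Choose $\delta$ so that $U$ contains the $W$-ball of radius $3\delta$ about $F_*$. Put $B=\{F:W(F,F_*)\ge2\delta\}$. By Lemma 4.2 and (3.2),

$$
\max\Big\{\frac{N(\varepsilon,B)}{N(\varepsilon,\mathfrak M)},\frac{D(\varepsilon,B)}{D(\varepsilon,\mathfrak M)}\Big\}\le e^{o(m)}\frac{V(B^\delta)}{V(\mathfrak M)}\le e^{-cm}.
$$

An $\varepsilon$-separated set has at most $D(\varepsilon,B)$ points in $U^c$, which settles that case.

For small $\varepsilon$, every $d$-ball of radius $\varepsilon$ centered in $U^c$ lies in $B$. So if the points of a net that lie in $U^c$ are replaced by a smallest net for $B$, the result is again a net for $\mathfrak M$. A smallest net therefore has at most $N(\varepsilon,B)$ points in $U^c$. $\square$

**REMARK 5.1.** Since $d$ and $W$ induce the same topology, a density drawn from $\Pi_\varepsilon$ or $J_k$ converges in probability to $p_{F_*}$ in Hellinger distance. By rescaling, the limit $F_*$ is the same for every known value of the scale.

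**6. Reference priors.** Let $P_F^n$ be the law of an i.i.d. sample $X_1,\dots,X_n$ from $p_F$. For a prior $\Pi$ on $\mathfrak M$, let $I_n(\Pi)$ be the mutual information between $F$ and the sample. A maximizer of $I_n$ is called a reference prior for sample size $n$. The maximal information equals the minimax redundancy [Haussler (1997)]:

$$
\mathcal R_n=\sup_\Pi I_n(\Pi)=\inf_Q\sup_{F\in\mathfrak M}\mathrm{KL}(P_F^n,Q).
$$

Put $\kappa_n=\kappa(n^{-1/2})\sim\log n/\log\log n$ and $\varepsilon_n=(\kappa_n/4n)^{1/2}$.

**THEOREM 6.1.** *As $n\to\infty$,*

$$
(6.1)\qquad\mathcal R_n=\log N(\varepsilon_n,\mathfrak M)+o(\kappa_n)=\frac{\kappa_n}4\log n+\frac{\kappa_n^2}8-\gamma a\kappa_n^{3/2}+O(\log n).
$$

*If $I_n(\Pi_n)\ge\mathcal R_n-o(\kappa_n)$, then $\Pi_n(U^c)\to0$ for every neighborhood $U$ of $F_*$. For reference priors, $\Pi_n(U^c)\le e^{-c\kappa_n}$ for some $c=c(U)>0$ and all large $n$.*

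The usual comparisons of information with entropy [Haussler and Opper (1997), Yang and Barron (1999)] lose a multiple of the dimension, which is too much here. We sharpen them by a normal approximation.

Take $m$, $m'$ and $V$ as in Section 4, for the radius $\varepsilon_n$. Then $m\sim m'\sim\kappa_n$, so $e^{Cm'}=n^{o(1)}$ for every $C$. For $G\in\mathfrak M$, let $\chi_G$ be the vector obtained by orthonormalizing $e_1/p_G,\dots,e_{m'}/p_G$ in $L_2(p_G)$. It has mean zero under $p_G$.

**LEMMA 6.1.** *Uniformly in $G$, and in $F,F'$ within $d$-distance $n^{-1/2}(\log n)^2$ of $G$, we have $\mathrm E_F|\chi_G|^4\le n^{o(1)}$, the covariance of $\chi_G$ under $p_F$ is within $o(1)$ of the identity in operator norm, and*

$$
(6.2)\qquad2d(F,F')=|\mathrm E_F\chi_G-\mathrm E_{F'}\chi_G|+o(\varepsilon_n),\qquad\mathrm{KL}(p_F,p_G)\le\tfrac12|\mathrm E_F\chi_G|^2+o(\varepsilon_n^2).
$$

PROOF. By (A.4), each coordinate of $\chi_G$ is $\sum_{j\le m'}c_je_j/p_G$ with $|c_j|\lesssim e^{a\sqrt j}/s_j$. So (A.2) bounds the fourth moments. The assertion about the covariance follows by applying

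$$
|\mathrm E_Ff-\mathrm E_Gf|\le d(F,G)(2\mathrm E_Ff^2+2\mathrm E_Gf^2)^{1/2}
$$

to the coordinates and their products.

Let $g_F=p_F/p_G-1=\sum_{j\ge1}\theta_j(F-G)e_j/p_G$. Bound the coefficients by (A.4) for $j\le m'$ and by $2$ for $j>m'$. Then (A.2) shows that $g_F$ has $L_4(p_G)$-norm at most $n^{-1/2+o(1)}$. For $x\ge-1$,

$$
|2\sqrt{1+x}-2-x|\le x^2,\qquad(1+x)\log(1+x)\le x+\tfrac12x^2+|x|^3 .
$$

With norms taken in $L_2(p_G)$, it follows that $2d(F,F')=\|g_F-g_{F'}\|+o(\varepsilon_n)$ and $\mathrm{KL}(p_F,p_G)\le\frac12\|g_F\|^2+o(\varepsilon_n^2)$. Finally, $\mathrm E_F\chi_G$ is the coefficient vector of the projection of $g_F$ on the span of $\chi_G$. The residual has norm $o(\varepsilon_n)$ by (4.5). $\square$

Bentkus (2003) showed that, for i.i.d. centered vectors $Y_i\in\mathbb R^j$ with identity covariance, the normal approximation to $n^{-1/2}\sum Y_i$ has error $O(j^{1/4}\mathrm E|Y_1|^3/\sqrt n)$, uniformly over convex sets. Put $Z=n^{-1/2}\sum_i\chi_G(X_i)$. In the setting of Lemma 6.1, the law of $Z$ under $P_F^n$ is therefore within $n^{-1/2+o(1)}$, on convex sets, of the normal law with the same mean and covariance.

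PROOF OF THEOREM 6.1. We first show that, for fixed $\delta>0$ and uniformly over Borel sets $B$ and priors $\Pi$ carried by $B$,

$$
(6.3)\qquad I_n(\Pi)\le\log\frac{V(B^\delta)}{v(2\varepsilon_n)}+o(\kappa_n).
$$

Fix $M\ge1$ and put $\alpha=M^2/(1+M^2)$. For $G\in\mathfrak M$, let $Y=\min(|Z|^2,(M^2+2)\kappa_n)$. Let $Q_G$ have density proportional to $e^{\alpha Y/2}$ with respect to $P_G^n$. Since $e^{\alpha Y/2}\le n^{o(1)}$, the normal approximation bounds the normalizing constant by $(1+M^2)^{m'/2}+o(1)$.

Let $d(F,G)\le M\varepsilon_n$ and $h=\mathrm E_FZ$. By (6.2), $|h|^2\le(M^2+o(1))\kappa_n$. By the normal approximation, $|Z|^2=|h|^2+\kappa_n+o_P(\kappa_n)$ under $P_F^n$. Hence $\mathrm E_FY\ge|h|^2+\kappa_n-o(\kappa_n)$. Using (6.2) again and $(1-\alpha)M^2=\alpha$, we get

$$
\mathrm{KL}(P_F^n,Q_G)\le\frac{|h|^2}2-\frac\alpha2(|h|^2+\kappa_n)+\frac{\kappa_n}2\log(1+M^2)+o(\kappa_n)\le\frac{\kappa_n}2\log(1+M^2)+o(\kappa_n).
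$$

Let $Q$ be the average of the $Q_G$ over a smallest $M\varepsilon_n$-net for $B$. Then

$$
I_n(\Pi)\le\sup_{F\in B}\mathrm{KL}(P_F^n,Q)\le\log N(M\varepsilon_n,B)+\frac{\kappa_n}2\log(1+M^2)+o(\kappa_n).
$$

By Lemma 4.2 this exceeds the right side of (6.3) by at most $\frac12\kappa_n\log(1+M^{-2})$. As $M$ is arbitrary, (6.3) follows.

For the lower bound, fix $t>0$ and draw $F$ from the prior $\Pi^0=\Pi^0_{(1+t)\varepsilon_n}$ of Lemma 4.2. Let $G$ be the maximum likelihood estimator over $\mathfrak M$ based on the first $n_0=\lceil n/\log n\rceil$ observations. By Theorem 4.1 of Ghosal and van der Vaart (2001), $d(F,G)\lesssim(\log n_0)/\sqrt{n_0}$ except with probability $O(e^{-c(\log n_0)^2})$. The constants there depend only on the bracketing entropy of the model, so they are uniform in $F$.

Let $\bar\chi$ be the average of $\chi_G$ over the remaining observations, and put

$$
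\mathcal C=\big\{F'\in\mathfrak M:\ d(F',G)\le n^{-1/2}(\log n)^2,\ \ |\bar\chi-\mathrm E_{F'}\chi_G|\le(2+t)\varepsilon_n\big\}.
$$

We have $(n-n_0)(2+t)^2\varepsilon_n^2\sim(1+t/2)^2m'$. The normal approximation, conditionally on $G$, and a chi-square tail bound show that $F\in\mathcal C$ with probability at least $1-e^{-c\kappa_n}$.

By (6.2), $\mathcal C$ has diameter at most $2(1+t)\varepsilon_n$. If $F$ were drawn independently of the data, Lemma 4.2 would therefore bound the probability of $\{F\in\mathcal C\}$ by $e^{o(m)}v(2(1+t)\varepsilon_n)/V(\mathfrak M)$. The data processing inequality for this event gives

$$
I_n(\Pi^0)\ge(1-e^{-c\kappa_n})\Big[\log\frac{V(\mathfrak M)}{v(2\varepsilon_n)}-\kappa_n\log(1+t)-o(\kappa_n)\Big]-\log2 .
$$

The bracket is $O((\log n)^2)$, and $t$ is arbitrary. Together with (6.3), this shows that $\mathcal R_n=\log(V(\mathfrak M)/v(2\varepsilon_n))+o(\kappa_n)$. Now (6.1) follows from Lemma 4.2, Theorem 4.1 and (2.2).

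Finally, by (6.3) and (3.2), every prior carried by $U^c$ has information at most $\mathcal R_n-c\kappa_n$. Let $q=\Pi_n(U^c)$. The indicator of $U$ has entropy at most $q\log(e/q)$, and conditioning on it gives

$$
I_n(\Pi_n)\le q\log(e/q)+\mathcal R_n-cq\kappa_n .
$$

So $q\to0$ if $\mathcal R_n-I_n(\Pi_n)=o(\kappa_n)$, and $q\le e^{1-c\kappa_n}$ if $I_n(\Pi_n)=\mathcal R_n$. $\square$

**7. Extensions and variations.** The remainder in Theorem 4.1 can absorb one more parameter, as well as the passage to brackets. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $p_{F,\sigma}=\phi_\sigma*F$. Fix $0<\underline\sigma\le\bar\sigma<\infty$. The following result sharpens inequality (3.3) of Ghosal and van der Vaart (2001) for a fixed interval.

**THEOREM 7.1.** *The logarithms of the Hellinger covering, packing and bracketing numbers of $\{p_{F,\sigma}:F\in\mathfrak M,\ \underline\sigma\le\sigma\le\bar\sigma\}$ all equal $H_{a/\underline\sigma}(\varepsilon)+O(\log\frac1\varepsilon)$.*

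PROOF. For fixed $\sigma$, the class is isometric to the unit-scale model on $[-a/\sigma,a/\sigma]$. These models are nested, and the largest corresponds to $\underline\sigma$. Convolution does not increase Hellinger distance, so the distance from $p_{F,\sigma}$ to $p_{F,\sigma'}$ is $O(|\sigma-\sigma'|)$. A grid of $O(1/\varepsilon)$ scales, Theorem 4.1 and (2.2) now give the claim for packings and coverings.

Since a bracket of size $\varepsilon$ has diameter at most $\varepsilon$, only the upper bound for brackets remains. For $|y|<\pi\underline\sigma^2/(2a)$, the ratio $p_{F,\sigma}(x+iy)/\phi_\sigma(x+iy)$ has positive real part, and $|p_{F,\sigma}(x+iy)|\lesssim p_{F,\sigma}(x)$. So $\sqrt{p_{F,\sigma}}$ is analytic in a fixed strip, with uniformly bounded $L_2$-norms on horizontal lines.

If $f$ is a difference of two such square roots, its Fourier transform therefore satisfies $\int|\hat f(t)|^2e^{c|t|}dt\lesssim1$. Split the inversion integral at $|t|=(2/c)\log\frac1\varrho$. For small $\varrho$, this shows that $\|f\|_2\le\varrho$ implies

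$$
\|f\|_\infty\le\varrho':=C\varrho\big(\log\tfrac1\varrho\big)^{1/2}.
$$

The class has an envelope $\bar p(x)=Ce^{-cx^2}$. Its members within distance $\varrho$ of a member $p$ thus lie between $(\sqrt p-\varrho')_+^2$ and $\min((\sqrt p+\varrho')^2,\bar p)$. This bracket has size at most $\|\min(2\varrho',\sqrt{\bar p})\|_2\lesssim\varrho(\log\frac1\varrho)^{3/4}$. For $\varrho=\varepsilon/\log\frac1\varepsilon$ and small $\varepsilon$, every ball of radius $\varrho$ is therefore contained in a bracket of size $\varepsilon$. Apply (2.2). $\square$

The prior of Ghosal and van der Vaart (2001) gives equal mass to each bracket in a smallest bracketing. The factor lost above is too large for the argument of Theorem 5.1. It is small enough, however, to locate the support.

**THEOREM 7.2.** *Fix $0<\delta<a-b$. In a smallest Hellinger $\varepsilon$-bracketing of $\{p_F:F\in\mathfrak M\}$, the proportion of brackets containing some $p_F$ with $F(|z|\ge a/\sqrt2+\delta)\ge\delta$ is at most $e^{-c\kappa^{3/2}}$, for some $c>0$ and all small $\varepsilon$.*

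PROOF. A sufficiently small $W$-neighborhood of $\mathcal O_\delta$ lies in $\mathcal O_{\delta/2}$. So for small $\varepsilon$, the brackets in question contain only mixtures from $\mathcal O_{\delta/2}$. They can be replaced by $N(\varrho,\mathcal O_{\delta/2})$ brackets, where $\varrho=\varepsilon/\log\frac1\varepsilon$. By minimality and Lemmas 4.1 and 4.2, their number is at most

$$
e^{o(m)}V(\mathcal O_{\delta/4})/v(2\varrho)\le\exp\big(H_a(\varepsilon)-c\kappa^{3/2}+O(\log\tfrac1\varepsilon)\big).
$$

Divide by the total number, given by Theorem 7.1, and note that $\log\frac1\varepsilon=o(\kappa^{3/2})$. $\square$

## APPENDIX

**LEMMA A.1.** *There is a constant $C$, depending only on $a$, such that for all $j\ge0$, all $F,G\in\mathfrak M$ and all finite signed measures $\nu$ on $[-a,a]$,*

$$
\begin{aligned}
&(\mathrm A.1)\qquad\|e_j\|_*\le Ce^{C\sqrt j}s_j,\\
&(\mathrm A.2)\qquad\Big(\int(e_j/p_G)^4p_F\Big)^{1/4}\le C^{j+1}s_j,\\
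&(\mathrm A.3)\qquad|e_j(x)|\le C2^{-j}e^{2a|x|}\phi(x),\\
&(\mathrm A.4)\qquad s_j|\theta_j(\nu)|\le Ce^{a\sqrt j}\|p_\nu\|_F,\qquad s_j|\theta_j(F-G)|\le Ce^{a\sqrt j}d(F,G).
\end{aligned}
$$

PROOF. Let $\mathrm{He}_j$ be the monic Hermite polynomials for $\phi$, and put $h_j=\mathrm{He}_j/\sqrt{j!}$. From $\mathrm{He}_j(x+t)=\sum_l\binom jlt^l\mathrm{He}_{j-l}(x)$ we get

$$
(\mathrm A.5)\qquad\int h_j^2(x)e^{tx}\phi(x)\,dx=e^{t^2/2}\sum_l\binom jl\frac{t^{2l}}{l!}\le e^{t^2/2+2|t|\sqrt j}.
$$

Rodrigues' formula for $T_j$ and $j$ integrations by parts show that the $j$th Chebyshev coefficient of a smooth function on $[-a,a]$ is $2(a/2)^j/j!$ times an average of its $j$th derivative. For $j=0$ the factor 2 is omitted. Thus $e_j$ is $2s_j$ (or $s_0$) times an average, over $|z|\le a$, of the functions $h_j(x-z)\phi(x-z)$.

Minkowski's inequality and (A.5) now give (A.1). For (A.2), use instead (2.1), the Cauchy–Schwarz inequality and the hypercontractive bound $\|h_j\|_{L_8(\phi)}\le7^{j/2}$. Inequality (A.3) is Cauchy's estimate on the Bernstein ellipse of parameter 2, on which $|z|\le5a/4$.

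For (A.4), write $T_j(z/a)=\sum_lt_lz^{j-2l}$, where $|t_l|\le(2/a)^{j-2l}j^l/l!$. The polynomial $P_j=\sum_lt_l\mathrm{He}_{j-2l}$ satisfies $\int P_jp_\nu=\theta_j(\nu)$. Using (2.1), (A.5) and $j!/(j-2l)!\ge(j/e)^{2l}$, we obtain

$$
\|P_j\|_{L_2(p_F)}\lesssim e^{a\sqrt j}\sum_l|t_l|\sqrt{(j-2l)!}\le\frac{e^{a\sqrt j}}{s_j}\sum_l\frac{(ea^2/4)^l}{l!}\lesssim\frac{e^{a\sqrt j}}{s_j}.
$$

Both parts of (A.4) follow by the Cauchy–Schwarz inequality. For the second, factor $p_F-p_G$ as a difference of squares. $\square$

**LEMMA A.2.** *For $k\ge2$ and $-a<z_1<\dots<z_k<a$,*

$$
\Delta(z)^4\le\Delta(\zeta)^4\exp\big(Ck-ck|z-\zeta|^2\big).
$$

*For large $k$, $\Delta(z)\gtrsim\Delta(\zeta)$ whenever $|z-\zeta|_\infty\le k^{-4}$. Finally, $\log\Delta(\zeta)^4=2k^2\log(a/2)+O(k\log k)$.*

PROOF. Write $z_i=-a\cos t_i$, so that $\zeta$ corresponds to $t_i^0=(2i-1)\pi/(2k)$. On the convex set $0<t_1<\dots<t_k<\pi$,

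$$
f(t):=\log\Delta(z)^4=\text{const}+4\sum_{i<j}\Big(\log\sin\frac{t_j-t_i}2+\log\sin\frac{t_j+t_i}2\Big).
$$

The second derivative of $f$ in a direction $v$ is at most

$$
-\sum_{i<j}\big[(v_j-v_i)^2+(v_j+v_i)^2\big]=-2(k-1)|v|^2 .
$$

The differential equation for $T_k$ gives $\sum_{j\ne i}(\zeta_i-\zeta_j)^{-1}=\zeta_i/(2(a^2-\zeta_i^2))$. Hence $\partial_if(t^0)=-2\cot t_i^0$ and $|\nabla f(t^0)|\lesssim k$. It follows that

$$
f(t)-f(t^0)\le Ck|t-t^0|-(k-1)|t-t^0|^2 .
$$

Since $|z-\zeta|\le a|t-t^0|$, this proves the first assertion.

The second holds because the gaps between the $\zeta_i$ are $\gtrsim k^{-2}$, so each factor of $\Delta$ changes by a relative amount $O(k^{-2})$. The third follows from $\prod_{j\ne i}|\zeta_i-\zeta_j|=(a/2)^{k-1}k/\sin t_i^0$. $\square$

## REFERENCES

- ABBOTT, M. C. and MACHTA, B. B. (2023). Far from asymptopia: unbiased high-dimensional inference cannot assume unlimited data. arXiv:2205.03343.
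- BENTKUS, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* **113** 385–402.
- BERNARDO, J. M. (1979). Reference posterior distributions for Bayesian inference. *J. Roy. Statist. Soc. Ser. B* **41** 113–147.
- CHANG, F.-C., KEMPERMAN, J. H. B. and STUDDEN, W. J. (1993). A normal limit theorem for moment sequences. *Ann. Probab.* **21** 1295–1309.
- CHEN, J. and WU, Y. (2026). Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
- CLARKE, B. S. and BARRON, A. R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* **41** 37–60.
- DEMBSKI, W. A. (1990). Uniform probability. *J. Theoret. Probab.* **3** 611–626.
- GAMBOA, F. and LOZADA-CHANG, L.-V. (2004). Large deviations for random power moment problem. *Ann. Probab.* **32** 2819–2837.
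- GHOSAL, S., GHOSH, J. K. and RAMAMOORTHI, R. V. (1997). Non-informative priors via sieves and packing numbers. In *Advances in Statistical Decision Theory and Applications* (S. Panchapakesan and N. Balakrishnan, eds.) 119–132. Birkhäuser, Boston.
- GHOSAL, S. and VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.
- GÖTZE, F. and TIKHOMIROV, A. (2005). The rate of convergence for spectra of GUE and LUE matrix ensembles. *Cent. Eur. J. Math.* **3** 666–704.
- GRAZIAN, C. and ROBERT, C. P. (2018). Jeffreys priors for mixture estimation: properties and alternatives. *Comput. Statist. Data Anal.* **121** 149–163.
- HAUSSLER, D. (1997). A general minimax result for relative entropy. *IEEE Trans. Inform. Theory* **43** 1276–1280.
- HAUSSLER, D. and OPPER, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25** 2451–2492.
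- ITZYKSON, C. and ZUBER, J.-B. (1980). The planar approximation. II. *J. Math. Phys.* **21** 411–421.
- JIA, Z., POLYANSKIY, Y. and WU, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. In *Proc. 36th Conference on Learning Theory*. arXiv:2306.12308.
- JOHANSSON, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* **91** 151–204.
- KARLIN, S. and SHAPLEY, L. S. (1953). Geometry of moment spaces. *Mem. Amer. Math. Soc.* **12**.
- ROGERS, C. A. and ZONG, C. (1997). Covering convex bodies by translates of convex bodies. *Mathematika* **44** 215–218.
- YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
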